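\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{How accurately an orbit determines the invariant density\\ of a full-branch expanding map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe, without noise, $n$ steps of a stationary orbit of an unknown expanding interval map with $D$ full branches. The derivative of each branch has H\"older regularity $\alpha$ and the invariant density has regularity $\rho>\alpha$, with known bounds. With high probability, every map of this class that reproduces the orbit has an invariant density within $n^{-\gamma}$ of the true one, up to logarithmic factors, where $\gamma=\rho\{\alpha(D-1)+D\}/\{\rho(D-1)+D\}$. If $D=2$ or $\alpha\le D/(D-1)$, this exponent is exact for almost every orbit of every map interior to the class. If $D=2$, or if $D=3$ and $\alpha\le3/2$, it is also the minimax exponent over all estimators.
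\end{abstract}

\section{Introduction}

Let $F$ be an expanding map of $[0,1]$ with invariant density $f$, let $X_0$ have density $f$, and put $X_{i+1}=F(X_i)$. Neither $F$ nor $f$ is known, and $f$ is to be estimated from $X_0,\dots,X_n$. This is one of the models to which Ragache \& Wintenberger apply their results on weakly dependent time series. When $f$ has regularity $\rho$, the rates that they give for linear estimators in \cite[Section~3.2]{rw} are
\begin{equation}\label{old1}
\big(\EE|\hat f_n(x)-f(x)|^q\big)^{1/q}=O\big(n^{-\rho/(2\rho+1)}\big)
\end{equation}
at a fixed point and, in $\mathbb L^q$ and almost surely,
\begin{equation}\label{old2}
\sup_x|\hat f_n(x)-f(x)|=O\Big(\big(\log^4n/n\big)^{\rho/(2\rho+1)}\Big).
\end{equation}
The exponent is that of independent observations, and it is regarded in \cite{rw} as the best possible. It is also the benchmark in other work on invariant densities: see \cite{bg,pr,dp,hsfs,dm} for kernel methods and \cite{va,gw} for wavelets. However, a class of expanding maps contains no independent sequence, so the classical lower bound does not apply to it.

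It is known that the structure of a time series can help. Schick \& Wefelmeyer \cite{sw} reach the rate $n^{-1/2}$ for invertible linear processes. For a dynamical system the pairs $(X_i,X_{i+1})$ lie on the graph of $F$, so that $F$ can be interpolated; see Guerre \& Ma\"es \cite{gm}, and Kohler \& Krzy\.zak \cite{kk} for independent designs. If $F'$ has regularity $\alpha$, interpolation recovers it within about $n^{-\alpha}$, which suggests the same accuracy for $f$. We show that an orbit says much more when $f$ is smoother than $F'$, and that the answer depends on the number of branches.

Suppose that $F$ has $D$ full branches, with inverses $v_j$ and orientations $\omega_j=\pm1$. The distribution function $G$ of $f$ satisfies
\begin{equation}\label{inv}
G(y)=\sum_{j=0}^{D-1}\omega_j\,G(v_j(y))+\text{constant}.
\end{equation}
One step of the orbit reveals only one of the $D$ values $v_j(y)$. Occasionally the orbit enters a very short interval $D$ times, once from each branch, and then all of them are known almost exactly. In a window of length $h$, the tightest such collision has length about $s=n^{-1}(nh)^{-1/(D-1)}$, and it gives equation (\ref{inv}) with an error $sn^{-\alpha}$. Balancing this error with $h^{\rho+1}$ suggests the accuracy $h^\rho=n^{-\gamma}$, where
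\begin{equation}\label{gamma}
\gamma=\rho\,\frac{\alpha(D-1)+D}{\rho(D-1)+D}\;.
\end{equation}
The use of unusually close design points to cancel a rough nuisance function is borrowed from variance estimation in regression; see Robins et al.\ \cite{rltv} and Shen et al.\ \cite{sgwh}.

For $0<\alpha<\rho$ and up to logarithmic factors, Theorem~\ref{t1} shows that any map of the class which fits the data gives $f$ within $n^{-\gamma}$. Two lower bounds follow. When $D=2$ or $\alpha\le D/(D-1)$, Theorem~\ref{t2} constructs, along almost every orbit of every interior map, another map that fits the data and whose density is that far away. When $D=2$, or $D=3$ and $\alpha\le3/2$, Theorem~\ref{t3} shows that no estimator does better. In particular, for maps with two branches, such as the basic example $2x$ mod $1$ of \cite{rw}, the exponent in (\ref{old1}) and (\ref{old2}) can be raised to $\rho(\alpha+2)/(\rho+2)$ and no further.

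Section~\ref{s2} gives the assumptions and the statements. Section~\ref{s3} discusses examples and the associated Markov chain. Section~\ref{s4} contains four lemmas and the proofs.

\section{Main results}\label{s2}

\subsection{Expanding maps}

\begin{definition}[Full-branch map]
A map $F$ of $[0,1]$ has $D$ full branches if there are breakpoints $0=a_0<\dots<a_D=1$ such that, on each $(a_j,a_{j+1})$, it extends to a $C^1$ diffeomorphism of $[a_j,a_{j+1}]$ onto $[0,1]$. We denote the inverse by $v_j$ and the sign of $v_j'$ by $\omega_j$. At a breakpoint, either one-sided value of $F$ is allowed.
\end{definition}

The transfer operator of $F$ is $Pg=\sum_j|v_j'|\,g\circ v_j$. A density $f$ is invariant when $Pf=f$, which is equivalent to (\ref{inv}).

\subsection{Notations and definitions}

For $t=k+b$ with $k\in\mathbb N$ and $0<b\le1$, let $\cC_t$ be the space of $C^k$ functions on $[0,1]$ with finite norm
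$$
\|g\|_t=\max_{i\le k}\|g^{(i)}\|_\infty+\sup_{y\ne y'}\frac{|g^{(k)}(y)-g^{(k)}(y')|}{|y-y'|^b}\;.
$$
Fix an integer $D\ge2$ and real numbers $0<\alpha<\rho$ and $1<\lambda<D<A$. The class $\cE$ consists of the maps with $D$ full branches that satisfy the next two assumptions.
\begin{itemize}
\item[] [A1]: $A^{-1}\le|v_j'|\le\lambda^{-1}$ and $\|v_j'\|_\alpha\le A$ for every $j$.
\item[] [A2]: The invariant density satisfies $\|f\|_\rho\le A$.
\end{itemize}
Under [A1] the invariant density exists and is unique. A map is \emph{interior} if all these inequalities are strict. This is the case for $Dx$ mod $1$, and any map of $\cE$ becomes interior when $A$ is increased and $\lambda$ is decreased. The lower bounds use one more assumption, which always holds if $\alpha\le1$.
\begin{itemize}
\item[] [A3]: $D=2$, or $\alpha\le D/(D-1)$.
\end{itemize}

\begin{definition}[Compatible maps]
A map $\tilde F\in\cE$, with invariant density $\tilde f$, is compatible with the observations if $\tilde F(X_i)=X_{i+1}$ for $0\le i<n$. We set
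$$
R_n(x)=\sup\big\{|\tilde f(x)-f(x)|:\ \tilde F\in\cE\text{ is compatible}\big\}.
$$
\end{definition}

Up to a factor $2$, $R_n(x)$ is the length of the shortest interval in which the data and the assumptions force $f(x)$ to lie. It corresponds to the local radius of information of \cite{tww}. Our estimator $\hat f_n$ is the invariant density of an arbitrary compatible map. A measurable choice exists, because $\cE$ is compact for $C^1$ convergence of the inverse branches and compatibility is a closed condition.

\subsection{Results}

Below, $\gamma$ is given by (\ref{gamma}), and the positive constants $B,C,c$ depend only on $D,\alpha,\rho,\lambda,A$.

\begin{theorem}[Uniform rates]\label{t1}
For all $F\in\cE$ and $n\ge3$,
$$
\PP_F\Big(\sup_{x\in[0,1]}R_n(x)>Cn^{-\gamma}\log^Cn\Big)\le C\exp(-c\log^2n).
$$
Hence $\|\hat f_n-f\|_\infty=O(n^{-\gamma}\log^Cn)$ almost surely, and in $\mathbb L^q$ uniformly over $\cE$ for every $q<\infty$.
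\end{theorem}

\begin{theorem}[Lower bound along almost every orbit]\label{t2}
Assume [A3]. For every interior map $F$ and every $x\in[0,1]$, almost surely,
$$
R_n(x)\ge n^{-\gamma}\log^{-B}n\quad\text{for all large }n.
$$
Consequently $\log R_n(x)/\log n\to-\gamma$ almost surely.
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{t3}
Assume that $D=2$, or that $D=3$ and $\alpha\le3/2$. For every $x\in[0,1]$,
$$
\liminf_{n\to\infty}\ \inf_{f_n^*}\ \sup_{F\in\cE}\ \PP_F\big(|f_n^*(x)-f(x)|\ge n^{-\gamma}\log^{-B}n\big)\ge\frac12\;,
$$
where the infimum is over all estimators based on $X_0,\dots,X_n$. In these cases the pointwise and uniform minimax rates in $\mathbb L^q$, $0<q<\infty$, are therefore $n^{-\gamma}$ up to logarithmic factors.
\end{theorem}

\noindent{\bf Remarks.}
\begin{itemize}
\item The exponent decreases strictly with $D$, from $\rho(\alpha+2)/(\rho+2)$ towards $\rho(\alpha+1)/(\rho+1)$. It always exceeds both $\alpha$ and $\rho/(2\rho+1)$. For $\alpha=1$ and $\rho=2$, it equals $3/2$, $10/7$ and $7/5$ for two, three and four branches, whereas (\ref{old1}) gives $2/5$.
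\item The exponent in Theorem~\ref{t2} is the same for all interior maps. It does not depend on their slopes or on their speed of mixing.
\item For $D\ge4$, the gain $(nh)^{-1/(D-1)}$ from a collision is weaker than the usual gain $(nh)^{-1/2}$ from an average, and we do not claim that $n^{-\gamma}$ is minimax. We do not know whether [A3] is needed in Theorem~\ref{t2}.
\item The powers of $\log n$ are not optimized, and the computation of $\hat f_n$ is not discussed.
\end{itemize}

\section{Models, applications and extensions}\label{s3}

\subsection{Maps with a prescribed density}

Let $f\in\cC_\rho$ be a positive density with distribution function $G$. Let $w_0,\dots,w_{D-1}$ be small in $\cC_{1+\alpha}$, vanish at $0$ and $1$, and have sum zero. By (\ref{inv}), the formula
\begin{equation}\label{model}
G\circ v_j=\frac{G+j}{D}+w_j
\end{equation}
defines a full-branch map with invariant density $f$. It is expanding if $f$ is close to $1$. Such descriptions of the maps with a given density are classical; see Gy\"orgyi \& Sz\'epfalusy \cite{gs}. They show that a smooth density does not force a smooth map.

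In the same way, an interior map can be modified without changing $f$ or the data. Take an interval of length $1/(n+2)$ that contains no observation, and add opposite bumps on it, of height a small multiple of $n^{-1-\alpha}$, to $\omega_0G\circ v_0$ and $\omega_1G\circ v_1$. Now $\gamma>1+\alpha$ as soon as $\rho>D(1+\alpha)$. In that case the orbit determines the density more accurately than it determines the map.

\subsection{The associated Markov chain}\label{chain}

Put $Z_i=X_{n-i}$ and define $J_i$ by $Z_{i+1}=v_{J_i}(Z_i)$. A change of variables shows that $(Z_i)$ is a stationary Markov chain with
\begin{equation}\label{trans}
\PP(J_i=j\mid Z_0,\dots,Z_i)=\frac{f(v_j(Z_i))\,|v_j'(Z_i)|}{f(Z_i)}\;.
\end{equation}
For $2x$ mod $1$ this is the chain $Z_{i+1}=(Z_i+J_i)/2$ considered in \cite{rw}. The bounds in probability and in $\mathbb L^q$ thus hold for these chains as well. We call $Z_0,\dots,Z_{n-1}$ the \emph{sites}, and $J_i$ the \emph{colour} of the site $Z_i$. The data give the value of $v_j$ at the sites of colour $j$.

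\subsection{Sampled process}

Suppose that only $X_0,X_k,\dots,X_{nk}$ are recorded, with $k$ fixed. The map $F^k$ has $D^k$ full branches and the same density, and it satisfies [A1] with other constants. Theorem~\ref{t1} therefore applies with $D^k$ in place of $D$, and gives an exponent larger than $\rho(\alpha+1)/(\rho+1)$.

\section{Proof of the Theorems}\label{s4}

Throughout, $n$ is large, and $a\preceq b$ means $a\le C(\log n)^Cb$. Set $p=D-1$, $r=1+\alpha$ and $h=n^{-\gamma/\rho}$. Both $h$ and $1/(nh)$ are negative powers of $n$, and
\begin{equation}\label{bal}
h^{\rho+1}\,n^r\,(nh)^{1/p}=1.
\end{equation}
Let $\ell_0$ and $\ell_1$ be the largest powers of $2$ not exceeding $1/(n\log^3n)$ and $n^{-3}$ respectively. Let $L=O(\log n)$ be the least integer such that $\lambda^{-L}\le\ell_1/4$.

We use two groups of known facts. First, by \cite[Theorem~2.1 and Proposition~2.5]{kkm}, uniformly over the maps satisfying [A1],
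\begin{equation}\label{gap}
c\le f\le C,\qquad \|P^kg\|_\infty\le Ce^{-ck}\|g\|_\alpha\quad\text{if }\textstyle\int g=0.
\end{equation}
Since $P$ is positive and $Pf=f$, we also have $\|P^kg\|_\infty\le C\|g\|_\infty$ for all $g$ and $k$. Second, we use the usual bounds for products, compositions and inverses in H\"older spaces \cite[Appendix~A]{ho}, in particular
\begin{equation}\label{hold}
\|g\|_\alpha\le C\|g\|_\infty^{1-\alpha/\rho}\|g\|_\rho^{\alpha/\rho},\qquad
\|gu\|_r\le C\big(\|g\|_r\|u\|_\infty+\|g\|_\infty\|u\|_r\big).
\end{equation}

\begin{lemma}[Visits]\label{l1}
Let $F\in\cE$.
\begin{itemize}
\item[(i)] If $k\ge L$ and $I\subset[0,1]$ is an interval of length $|I|\ge\ell_1$, then
$$c|I|\le\PP(Z_{i+k}\in I\mid Z_0,\dots,Z_i)\le C|I|.$$
\item[(ii)] For all $k\ge1$ and $t>0$, $\PP(|Z_{i+k}-Z_i|\le t)\le Ct$.
\end{itemize}
\end{lemma}

\begin{lemma}[Collisions]\label{l2}
Let $F\in\cE$ and $\varepsilon=\log^3n/n$. Call an interval \emph{complete} if it contains sites of all $D$ colours. There is $s\preceq n^{-1}(nh)^{-1/p}$ such that, with probability at least $1-C\exp(-c\log^2n)$, every subinterval of $[0,1]$ of length $2\varepsilon$ is complete, and every subinterval of length $2h$ contains a complete interval of length $s$.
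\end{lemma}

\begin{lemma}[H\"older functions]\label{l3}\
\begin{itemize}
\item[(i)] Let $g\in\cC_r$ and $0<t\le c$. If $|g|\le a$ on a set that meets every subinterval of length $t$, then $\|g'\|_\infty\le C(a/t+t^\alpha\|g'\|_\alpha)$.
\item[(ii)] Let $H$ stay bounded in $\cC_{\rho+1}$ and $u$ in $\cC_r$, with $u$ and $u+\xi$ valued in $[0,1]$. Then $\|H\circ(u+\xi)-H\circ u\|_r\to0$ uniformly as $\|\xi\|_r\to0$.
\end{itemize}
\end{lemma}

Both lower bounds require functions $w_j$ with sum zero, as in (\ref{model}), such that $w_j$ takes prescribed values at the sites of colour $j$. We look for them in a multiscale family.

A \emph{level} is a power of $2$ in $[\ell_1,\ell_0]$. The \emph{cells} of level $\ell$ are the intervals $K=[(k-1)\ell,(k+1)\ell]$, $1\le k<1/\ell$. For such a cell, put $\ell_K=\ell$ and $t_K(y)=y/\ell-k$. Fix a smooth $\beta\ge0$ supported in $(-1,1)$ whose integer translates sum to $1$, and put $\beta_K=\beta\circ t_K$. At each level, the $\beta_K$ sum to $1$ on $[\ell_0,1-\ell_0]$.

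Let $M=\lceil rp\rceil$. Let $V$ be the space of $D$-tuples of polynomials of degree at most $2M$ with sum zero, with the Euclidean norm $|\cdot|$ of the coefficients. For a family $\theta=(\theta_K)$ of elements of $V$, let $|\theta|_p$ be the $\ell^p$ norm of $(|\theta_K|)_K$, and define
$$
w_j^\theta(y)=\sum_K\ell_K^r\,\beta_K(y)\,\theta_{K,j}(t_K(y)).
$$
These functions have sum zero and vanish at $0$ and $1$. There are $O(\log n)$ levels, and the cells of one level have bounded overlap. Hence
\begin{equation}\label{wb}
\|w_j^\theta\|_\infty\le C\ell_0^r|\theta|_\infty,\qquad\|w_j^\theta\|_r\le C|\theta|_\infty\log n.
\end{equation}

A cell is \emph{crowded} if it contains more than $M$ sites. Let $\Omega$ be the event that the sites lie in $(\ell_0,1-\ell_0)$, that any two of them are more than $2\ell_1$ apart, and that any two whose indices differ by less than $L$ are more than $10\ell_0$ apart. By Lemma~\ref{l1}(ii),
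\begin{equation}\label{omega}
\PP(\Omega^c)\le C(n\ell_0+n^2\ell_1+nL\ell_0)\le C\log^{-2}n.
\end{equation}

\begin{lemma}[Interpolation with sum zero]\label{l4}
Assume [A3]. Let $S_0,\dots,S_{D-1}$ be nonrandom smooth functions that vanish outside a union $W$ of at most $D+1$ intervals of length $O(h)$, with $\|S_j^{(k)}\|_\infty=O(h^{-k})$ for $0\le k\le M$. There is a family $\Delta$, determined by these functions and by the coloured sites, and equal to zero on crowded cells, with the following property. For every $F\in\cE$, with probability at least $1-C\log^{-2}n$,
$$
w^\Delta_{J_i}(Z_i)=S_{J_i}(Z_i)\quad(0\le i<n)\qquad\text{and}\qquad|\Delta|_p\preceq h^{-\rho-1}.
$$
\end{lemma}

\noindent{\bf Remark.} Theorem~\ref{t2} only needs a bound on $|\Delta|_\infty$. Theorem~\ref{t3} needs one on $|\Delta|_2$, which Lemma~\ref{l4} provides when $p\le2$.

\subsection*{Proof of the lemmas}

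\begin{proof}[Proof of Lemma~\ref{l1}]
Let $v$ run over the compositions of $k$ inverse branches. The intervals $I_v=v([0,1])$ tile $[0,1]$ and have length at most $\lambda^{-k}$. The functions $\log|v_j'|$ are uniformly H\"older and the $v_j$ contract, so summing a geometric series gives $c|I_v|\le|v'|\le C|I_v|$.

Given $Z_i=z$, the point $Z_{i+k}$ equals $v(z)$ with probability $f(v(z))|v'(z)|/f(z)$, which is comparable to $|I_v|$. For $k\ge L$, the $I_v$ with $v(z)\in I$ have total length within $\ell_1/2$ of $|I|$. This proves (i).

The function $z-v(z)$ has derivative at least $1-1/\lambda$. So the set where $|z-v(z)|\le t$ has length at most $Ct$, and the probability in (ii) is at most $Ct\sum_v|I_v|=Ct$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Take $D$ consecutive blocks of $\lfloor n/D\rfloor$ indices, numbered from $0$ to $D-1$. Let $U$ be a union of disjoint intervals of length at least $n^{-2}$, of total length $\varepsilon$, which is determined by the chain up to the start of block $j$. The site $Z_i$ lies in $U$ and has colour $j$ exactly when $Z_{i+1}\in v_j(U)$. Apply Lemma~\ref{l1}(i) to $v_j(U)$ every $L$ steps. The conditional probability that block $j$ puts no site of colour $j$ in $U$ is then at most
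\begin{equation}\label{miss}
(1-c\varepsilon)^{cn/L}\le\exp(-c\log^2n).
\end{equation}
A union bound over the sets $U=[k\varepsilon,(k+1)\varepsilon]$ gives the first assertion.

Now let $m=\lfloor(h/\varepsilon)^{1/p}\rfloor$ and $s=\varepsilon/m\ge n^{-2}$. In each interval $[kh,(k+1)h]\subset[0,1]$, choose $m^D$ disjoint open intervals of length $s$. This is possible because $m^Ds=m^p\varepsilon\le h$. We eliminate them in $D$ rounds. In round $j$, divide the remaining intervals into groups of $m$, and keep from each group the first interval that receives a site of colour $j$ during block $j$. Each group is a set $U$ as above, and there are at most $Dn$ groups in all. By (\ref{miss}), every round succeeds outside an event of probability $Dn\exp(-c\log^2n)$. After the last round one interval is left in each $[kh,(k+1)h]$, and it is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
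(i) Fix $y$, and choose $\lceil r\rceil$ points of the set within $Ct$ of $y$, at mutual distances at least $t$. At these points, the Taylor polynomial of $g$ at $y$ of degree $\lceil r\rceil-1$ is bounded by $a+Ct^r\|g'\|_\alpha$. By Lagrange's formula, its derivative at $y$ is at most $C/t$ times this quantity.

(ii) Let $\epsilon>0$. Since $\rho+1>r$, smoothing gives $H=H_1+H_2$ with $\|H_1\|_{r+1}\le C_\epsilon$ and $\|H_2\|_r\le\epsilon$. For $\|\xi\|_r\le1$, the contribution of $H_2$ has norm at most $C\epsilon$. That of $H_1$ is $\xi\int_0^1H_1'\circ(u+t\xi)\,dt$, whose norm is at most $C'_\epsilon\|\xi\|_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
We work on $\Omega$, and set $\Delta=0$ outside it.

\medskip\noindent{\bf Passing to finer levels.} Let $b_\ell$ be the sum of the $\beta_K$ over the crowded cells of level $\ell$, and put $S_{j,\ell}=S_j\prod_{\ell'>\ell}b_{\ell'}$. A cell of level $\ell_1$ contains at most one site, so $b_{\ell_1}=0$. By telescoping,
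\begin{equation}\label{tel}
S_j=\sum_\ell(1-b_\ell)S_{j,\ell}.
\end{equation}
We have $\|b_\ell^{(k)}\|_\infty\le(C/\ell)^k$ for $0\le k\le M$. Leibniz's formula therefore gives
\begin{equation}\label{der}
\|S_{j,\ell}^{(k)}\|_\infty\le C\Big(\frac1h+\sum_{\ell'>\ell}\frac C{\ell'}\Big)^k\le C\ell^{-k},\qquad0\le k\le M.
\end{equation}

\medskip\noindent{\bf Interpolation in one cell.} Let $K$ be a cell of level $\ell$ that is not crowded, and let $Y_j$ be the set of its sites of colour $j$. Define
$$
\Lambda(Y)=1+\sum_{y\in Y}\ \prod_{y'\in Y\setminus\{y\}}\frac{\ell}{\ell_1+|y-y'|}\;,\qquad
\kappa_K=\min_{a\ne b}\Lambda(Y_a\cup Y_b),
$$
and let $(a,b)$ attain the minimum. All polynomials below are written in the variable $t_K$.

Let $N_j$ be the polynomial of least degree that agrees with $S_{j,\ell}$ on $Y_j$, with $N_j=0$ if $Y_j$ is empty. Its coefficients are $O(1)$, by Newton's formula and (\ref{der}). Let $\chi_a$ be the Lagrange polynomial equal to $0$ on $Y_a$ and to $1$ on $Y_b$. Its coefficients are $O(\kappa_K)$, because the sites are more than $\ell_1$ apart. Put $\chi_b=1-\chi_a$, and $\chi_j=0$ for the other colours. Then $\sum_j\chi_j=1$, and each $\chi_j$ vanishes on $Y_j$. Set
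$$
\Delta_{K,j}=\ell^{-r}\Big(N_j-\chi_j\sum_kN_k\Big).
$$
We obtain $\Delta_K\in V$, $|\Delta_K|\le C\ell^{-r}\kappa_K$, and $\ell^r\Delta_{K,j}\circ t_K=S_{j,\ell}$ on $Y_j$. At a site, the $\beta_K$ of the cells of level $\ell$ that are not crowded sum to $1-b_\ell$. So (\ref{tel}) shows that $w_j^\Delta=S_j$ at every site of colour $j$.

\medskip\noindent{\bf An integral bound.} Fix $m\le M$ and the colours of $m$ points, and regard $\kappa_K$ as a function of their positions. We claim that
\begin{equation}\label{int}
\int_{K^m}\kappa_K^p\,dy_1\cdots dy_m\preceq\ell^m.
\end{equation}
Give the edge $\{y,y'\}$ the weight $\ell/(\ell_1+|y-y'|)$. Its integral in $y'$ over $K$ is at most $C\ell\log n$, whatever $y$ is. By integrating out the leaves one at a time, we see that the product of the weights over any forest has integral $\preceq\ell^m$.

Each term of $\Lambda$ is such a product over a star, which proves (\ref{int}) for $D=2$. If $D\ge3$, then [A3] gives $M\le2D-1$, so some colour $a$ occurs at most once. There are $p$ other colours, and
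$$
\kappa_K^p\le\prod_{b\ne a}\Lambda(Y_a\cup Y_b).
$$
Expand the right-hand side. Each term is a product over a union of stars, and the only vertex that two of these stars can share is the point of colour $a$. The union is thus a forest, and (\ref{int}) follows.

\medskip\noindent{\bf Summation over the cells.} Suppose that $\Delta_K\ne0$. Then $K$ meets $W$, which leaves at most $Ch/\ell$ cells of level $\ell$. If $\ell<\ell_0$, then $K$ also meets a crowded cell of level $2\ell$. Hence the concentric interval $K^*$ of length $10\ell$ contains at least $M+1$ sites. On $\Omega$ their indices are at least $L$ apart.

List the $m\le M$ sites of $K$, and complete the list with $M+1-m$ other sites of $K^*$. There are at most $Cn^{M+1}$ choices for $m$, the colours and the indices. For fixed indices at least $L$ apart, Lemma~\ref{l1}(i) shows that the joint law of the sites gives mass at most $C\ell_1^{M+1}$ to each cube of the grid of mesh $\ell_1$. For fixed colours, $\kappa_K$ varies by a bounded factor on such a cube. So (\ref{int}) yields
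$$
\EE\big[\kappa_K^p\,;\ \Omega,\ \Delta_K\ne0\big]\preceq(n\ell)^{M+1}.
$$
For $\ell=\ell_0$, the same argument without the additional sites gives the bound $\preceq1$. As $1\preceq n\ell_0$, the last display holds for this level too. Since $M\ge rp$ and $n\ell\le1$,
$$
\EE|\Delta|_p^p\preceq\sum_\ell\frac h\ell\,\ell^{-rp}(n\ell)^{M+1}
=nh\,n^{rp}\sum_\ell(n\ell)^{M-rp}\preceq h^{-p(\rho+1)},
$$
by (\ref{bal}). Markov's inequality and (\ref{omega}) complete the proof.
\end{proof}

\subsection*{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{t1}]
Work on the event of Lemma~\ref{l2}. Let $\tilde F$ be compatible, with inverse branches $\tilde v_j$, density $\tilde f$ and distribution function $\tilde G$.

We first match the branches of the two maps. Put $I=[3A\varepsilon,1-3A\varepsilon]$, and let $O_j$ be the image under $v_j$ of the sites of colour $j$ in $I$. Consecutive points of $O_j$ are at most $2\varepsilon$ apart. They are at least $3\varepsilon$ away from the breakpoints of $\tilde F$, because $\tilde F$ sends them into $I$. So $O_j$ lies in a single branch of $\tilde F$. The sets $O_j$ are ordered from left to right, and on each of them $\tilde F$ takes values below $1/4$ and above $3/4$. Two of them cannot then lie in the same monotone branch. Hence $O_j$ lies in branch $j$, and $\tilde v_j=v_j$ at the sites of colour $j$ in $I$. In particular the orientations agree.

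Lemma~\ref{l3}(i) now gives $\|\tilde v_j'-v_j'\|_\infty\le C\varepsilon^\alpha$. On a complete interval of length $s$ contained in $I$, it follows that $|\tilde v_j-v_j|\le Cs\varepsilon^\alpha$ for all $j$ at once. Put $g=\tilde f-f$ and
$$
E=\sum_j\omega_j\big(\tilde G\circ\tilde v_j-\tilde G\circ v_j\big),\qquad\text{so that}\qquad E'=\tilde f-P\tilde f=g-Pg.
$$
By (\ref{bal}), we have $|E|\le Cs\varepsilon^\alpha\preceq h^{\rho+1}$ on a set that meets every interval of length $3h$. By [A1], [A2] and (\ref{hold}), we have $\|E'\|_\alpha\le C\|g\|_\alpha\le C\|g\|_\infty^{1-\alpha/\rho}$. A second use of Lemma~\ref{l3}(i) gives
$$
\|E'\|_\infty\preceq h^\rho+h^\alpha\|g\|_\infty^{1-\alpha/\rho}.
$$
Write $g=\sum_{i<k}P^iE'+P^kg$. Since $\int g=0$, (\ref{gap}) makes the last term at most $h^\rho$ for some $k=O(\log n)$. Therefore
$$
\|g\|_\infty\preceq h^\rho+h^\alpha\|g\|_\infty^{1-\alpha/\rho}.
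$$
Whichever term on the right is larger, this implies $\|g\|_\infty\preceq h^\rho=n^{-\gamma}$, uniformly in $\tilde F$. The almost sure rate follows from the Borel--Cantelli lemma, and the $\mathbb L^q$ rate from the bound $R_n\le A$.
\end{proof}

For the lower bounds, fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=0$ and $\psi'(0)=1$. Put
$$
\delta=h^{\rho+1}\log^{-B}n,\qquad\Psi(y)=\delta\,\psi\Big(\frac{y-x}h\Big).
$$
Then $\|\Psi\|_{\rho+1}\to0$ and $\Psi'(x)=n^{-\gamma}\log^{-B}n$. For large $n$, $\Psi$ vanishes on any given finite set, and in particular at $0$ and $1$. The constants implied by $\preceq$ do not depend on $B$, which is chosen last.

\begin{proof}[Proof of Theorem~\ref{t2}]
We construct a compatible map with distribution function $\tilde G=G+\Psi$. Replacing $G$ by $\tilde G$ in (\ref{inv}) produces the error
$$
E=\sum_j\omega_j\Psi\circ v_j-\Psi.
$$
It vanishes at $0$ and $1$, and outside $D+1$ intervals of length at most $2Ah$. Moreover $\|E\|_\infty\le C\delta$ and $\|E\|_r\le C\delta h^{-r}$.

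Let $\zeta$ be a smooth cutoff at scale $h$ that equals $1$ on these intervals. Apply Lemma~\ref{l4} with $S_j=-\zeta/D$, and put $\xi_j=(1/D+w_j^\Delta)E$. Then $\sum_j\xi_j=E$. With probability at least $1-C\log^{-2}n$, each $\xi_j$ vanishes at $0$, at $1$ and at the sites of colour $j$, and (\ref{hold}) and (\ref{wb}) give
$$
\|\xi_j\|_r\preceq\delta|\Delta|_\infty+\big(1+\ell_0^r|\Delta|_\infty\big)\delta h^{-r}\preceq\delta h^{-\rho-1}=\log^{-B}n.
$$
Choose $B$ so large that this forces $\|\xi_j\|_r\to0$, and define $\tilde v_j$ by
$$
\tilde G\circ\tilde v_j=\tilde G\circ v_j-\omega_j\xi_j.
$$
For large $n$ the right-hand side is monotone, with the same end values as $\tilde G\circ v_j$. So the $\tilde v_j$ are the inverse branches of a map $\tilde F$ with the same breakpoints as $F$. We have
$$
\sum_j\omega_j\tilde G\circ\tilde v_j=\sum_j\omega_jG\circ v_j+\Psi=\tilde G+\text{constant},
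$$
so its invariant density is $f+\Psi'$. Lemma~\ref{l3}(ii) with $H=\tilde G^{-1}$ gives $\|\tilde v_j-v_j\|_r\to0$. Since $F$ is interior, $\tilde F\in\cE$ for large $n$. It is compatible, because $\tilde v_{J_i}(Z_i)=v_{J_i}(Z_i)$ for every $i$.

We have proved that $\PP(R_n(x)<n^{-\gamma}\log^{-B}n)\le C\log^{-2}n$ for large $n$. These probabilities are summable along $n=2^k$, and $R_n(x)$ is nonincreasing in $n$. The Borel--Cantelli lemma gives the lower bound with $B+1$ in place of $B$. The limit follows from Theorem~\ref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Here [A3] holds and $p\le2$. We use Le Cam's comparison of two mixtures (see \cite[Chapter~2]{ts}), and we allow the estimator to see the colours.

\medskip\noindent{\bf The mixtures.} For $\tau\in\{-1,0,1\}$, put $G_\tau(y)=y+\tau\Psi(y)$ and $f_\tau=G_\tau'$. As in (\ref{model}), define $F_{\tau,\theta}$ by
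$$
G_\tau\circ v_j=u_j:=\frac{G_\tau+j}D+w_j^\theta.
$$
Let $\Theta_0=\{|\theta|_\infty\le\log^{-2}n\}$ and $\Theta_{\pm1}=2\Theta_0$. By (\ref{wb}) and Lemma~\ref{l3}(ii), $v_j$ tends to $(y+j)/D$ in $\cC_r$, uniformly over $\theta\in\Theta_\tau$. So $F_{\tau,\theta}\in\cE$ for large $n$, and its invariant density is $f_\tau$.

Let $\varphi$ be the centred isotropic Gaussian density on the space of families $\theta$, with standard deviation $\sigma=\log^{-3}n$ in each direction. Define
$$
\Pi_\tau=\int_{\Theta_\tau}\PP_{F_{\tau,\theta}}\,\varphi(\theta)\,d\theta,
$$
viewed as a measure on the data $(z_0,\dots,z_n,j_0,\dots,j_{n-1})$. Its mass is at most $1$, and tends to $1$ because there are $O(n^3)$ cells.

\medskip\noindent{\bf Their densities.} The data agree with $F_{\tau,\theta}$ exactly when
\begin{equation}\label{con}
w_{j_i}^\theta(z_i)=G_\tau(z_{i+1})-\frac{G_\tau(z_i)+j_i}D\;,\qquad0\le i<n.
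\end{equation}
This is a linear system $\Gamma\theta=b+\tau d$, where $\Gamma$, $b$ and $d$ depend only on the data, and $d_i=\Psi(z_{i+1})-\Psi(z_i)/D$. On $\Omega$ the matrix $\Gamma$ is onto, since the cells of level $\ell_1$ separate the sites.

By (\ref{trans}), given $\theta$, the law of $(Z_0,J_0,\dots,J_{n-1})$ has density $f_\tau(z_0)\prod_{i<n}\{u_{j_i}'(z_i)/f_\tau(z_i)\}$. Fix $z_0$ and the colours, and differentiate (\ref{con}). The map $\theta\mapsto(z_1,\dots,z_n)$ has differential $T^{-1}\Gamma$, where $T$ is triangular with diagonal $f_\tau(z_1),\dots,f_\tau(z_n)$. By the coarea formula, $\Pi_\tau$ has on $\Omega$ the density
\begin{equation}\label{dens}
\pi_\tau=\frac{f_\tau(z_n)}{\sqrt{\det\Gamma\Gamma^\top}}\int_{\Theta_\tau\cap\{\Gamma\theta=b+\tau d\}}\ \prod_{i<n}u_{j_i}'(z_i)\ \varphi(\theta)\,d\theta,
\end{equation}
where $d\theta$ is now Lebesgue measure on the affine subspace.

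\medskip\noindent{\bf A short solution of $\Gamma\Delta^*=d$.} Write $d_i=\delta S_{j_i}(z_i)+d_i'$, with
$$
\delta S_j(y)=\Psi\Big(\frac{y+j}D\Big)-\frac{\Psi(y)}D\;,\qquad d_i'=\Psi(z_{i+1})-\Psi\Big(\frac{z_i+j_i}D\Big).
$$
The statements in this step hold on a set of data $\mathcal G\subset\Omega$ with $\Pi_0(\mathcal G)\to1$. Indeed $\Pi_0$ is a mixture over $\cE$, and Lemmas~\ref{l1} and~\ref{l4} are uniform over $\cE$. For the first part of $d$, Lemma~\ref{l4} gives a solution $\delta\Delta$ with $|\delta\Delta|_2\le|\delta\Delta|_p\preceq\log^{-B}n$.

Under $\Pi_0$, (\ref{wb}) gives $|z_{i+1}-(z_i+j_i)/D|\le Cn^{-r}$. Hence $|d_i'|\le Ch^\rho n^{-r}$. Moreover $d_i'=\Psi'(z_i)=0$ unless $z_i$ lies in a fixed union $W$ of $D+1$ intervals of length $O(h)$. Let $\ell_*$ be the largest level not exceeding $1/(n^2h\log n)$. By Markov's inequality, we may assume that $W$ contains at most $nh\log n$ sites. We may also assume that each of them is more than $2\ell_*$ away from every other site: by Lemma~\ref{l1}(i), the probability that this fails on $\Omega$ is at most $Cn^2h\ell_*\to0$.

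For each site $z_i\in W$, choose a cell $K$ of level $\ell_*$ with $\beta_K(z_i)\ge1/2$. It contains no other site. Let the component $j_i$ of $\Delta'_K$ be the constant $d_i'\ell_*^{-r}/\beta_K(z_i)$, let one other component be its opposite, and set all remaining entries of $\Delta'$ to zero. Then $\Gamma\Delta'=d'$ and, by (\ref{bal}),
\begin{equation}\label{res}
|\Delta'|_2^2\preceq nh\,h^{2\rho}(nh)^{2r}=h^{2\alpha}(nh)^{1-2/p}\le h^{2\alpha}.
\end{equation}
For $B$ large, $\Delta^*=\delta\Delta+\Delta'$ therefore satisfies $\Gamma\Delta^*=d$ and $|\Delta^*|_2\le\log^{-4}n$. It depends only on the data, and it vanishes on crowded cells.

\medskip\noindent{\bf Comparison of the densities.} Fix data in $\mathcal G$. If $\theta$ belongs to the domain of integration of $\pi_0$ in (\ref{dens}), then $\theta+\tau\Delta^*$ belongs to that of $\pi_\tau$. At this point the factor $u'_{j_i}(z_i)$ equals $m_i(\theta)+\tau e_i$, where
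$$
m_i(\theta)=\frac1D+(w^\theta_{j_i})'(z_i)\ge\frac1{2D}\;,\qquad e_i=\frac{\Psi'(z_i)}D+(w_{j_i}^{\Delta^*})'(z_i).
$$
The last term is at most $C\sum_{K\ni z_i}\ell_K^\alpha|\Delta_K^*|$ in absolute value, so its square is at most $C\sum_{K\ni z_i}|\Delta_K^*|^2$. A cell with $\Delta_K^*\ne0$ contains at most $M$ sites. Also $nh\,h^{2\rho}\le h^{2\alpha}$, by the computation in (\ref{res}). Thus
$$
\sum_ie_i^2\le Cnh\,h^{2\rho}\log n+CM|\Delta^*|_2^2\longrightarrow0.
$$
In the product of the two integrands, the terms of first order in $\tau$ cancel:
\begin{gather*}
\prod_i(m_i+e_i)(m_i-e_i)\ge\Big(1-4D^2\sum_ie_i^2\Big)\prod_im_i^2,\\
\varphi(\theta+\Delta^*)\varphi(\theta-\Delta^*)=\varphi(\theta)^2e^{-|\Delta^*|_2^2/\sigma^2},\qquad f_1f_{-1}=1-(\Psi')^2.
\end{gather*}
The Cauchy--Schwarz inequality in (\ref{dens}) now gives $\sqrt{\pi_1\pi_{-1}}\ge(1-o(1))\pi_0$, uniformly on $\mathcal G$. It follows that $\int_{\mathcal G}\sqrt{\pi_1\pi_{-1}}\to1$. As both masses are at most $1$, we get $\int_{\mathcal G}(\sqrt{\pi_1}-\sqrt{\pi_{-1}})^2\to0$, and hence $\int_{\mathcal G}\min(\pi_1,\pi_{-1})\to1$.

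Finally $f_1(x)-f_{-1}(x)=2\Psi'(x)$. For any estimator, the two events $\{|f_n^*(x)-f_\tau(x)|\ge\Psi'(x)\}$, $\tau=\pm1$, cover the sample space. One of them thus has $\Pi_\tau$-measure at least $1/2-o(1)$, and the same bound holds under some $F_{\tau,\theta}\in\cE$. The statement on minimax rates follows from Markov's inequality and Theorem~\ref{t1}.
\end{proof}

\end{document}
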